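# From Three Groups to a Hierarchy: Sharp Limits on Discrimination in Asymmetric Equilibria of Heterogeneous Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a two-action anti-coordination game in a population of $n$ individuals who see their opponent's type but not their own. Laruelle and Rocha proved that a symmetric equilibrium divides the types into at most three differently treated groups. We keep their payoffs, matching and information, but let individuals use different strategies. The largest number of groups in a pure equilibrium, over all compositions of the population, becomes $n\sqrt{\eta/2}+O(\sqrt n)$, where $\eta$ is the smaller probability in the mixed equilibrium of the underlying game. For a fixed set of types with positive limiting shares, we determine exactly how many levels of treatment can remain distinct in Nash equilibrium as $n$ grows. By contrast, in coordination games the probabilities with which different types meet cooperation differ by at most $1/n$.

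## 1. Introduction

Iñarra and Laruelle (2012) showed that a payoff-irrelevant mark can produce discrimination in a finite hawk–dove population whose members see the marks of others but not their own. Related models appear in Barreira da Silva Rocha and Laruelle (2013) and Iñarra, Laruelle and Zuazo-Garin (2015). Laruelle and Rocha (2022) allowed any number $m$ of types and studied symmetric equilibria. They found no discrimination in coordination games, and at most three differently treated groups in anti-coordination games.

When everybody uses the same strategy, the distinctions drawn by an individual are also those drawn by the population. In this paper we separate the two by allowing each individual her own strategy. The bound of three then holds for all but at most $m-1$ individuals, but it fails for the population. Individuals who each draw a single line between "cooperate" and "defect" can draw it in different places, and so sustain a ranking of arbitrarily many types in a strict equilibrium.

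We find the bounds that replace three in anti-coordination games. For pure equilibria, the maximum over populations of size $n$ is linear in $n$, and we obtain the exact constant. For large populations with given positive shares, we give a necessary and sufficient condition for $l$ separated levels of treatment in Nash equilibrium. Four levels are always possible if there are at least four types. We also give the corresponding threshold for pure equilibria, which is sharp for almost all limiting shares.

Hierarchies in hawk–dove games are obtained by Herold and Kuzmics (2020) and Huang and Wu (2021), but there a player can use her own label or rank. Nunn, Ortgiese and Rogers (2026) compare monomorphic and polymorphic hawk–dove populations without types. Our pure equilibria have the nested form of the difference graphs of Hammer, Peled and Sun (1990). The model and the comparison of incentives across two types come from Laruelle and Rocha (2022). We know of no earlier bound for asymmetric equilibria of their $n$-individual population.

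Section 2 describes the game, Section 3 states the results and Section 4 discusses them. Proofs are collected in the Appendix.

## 2. Heterogeneous games with individual strategies

There are $n$ individuals and a set $T=\{1,\dots,m\}$ of types, with $m\ge2$. Exactly $n_t=nx_t\ge2$ individuals have type $t$, and all such assignments of types are equally likely. A uniformly drawn pair plays the symmetric game

| | Cooperate | Defect |
|---|---|---|
| **Cooperate** | $0$ | $y$ |
| **Defect** | $z$ | $0$ |

This is a coordination game if $y,z<0$ and an anti-coordination game if $y,z>0$. Put
$$\zeta=\frac{y}{y+z},\qquad \eta=\min\{\zeta,1-\zeta\}.$$

A player observes only the type of her opponent. A strategy of individual $a$ is therefore a vector $\alpha^a\in[0,1]^T$, where $\alpha^a_t$ is her probability of cooperating with type $t$. Write
$$R_a=\sum_t n_t\alpha^a_t,\qquad C_t=\sum_a\alpha^a_t,\qquad S=\sum_aR_a=\sum_tn_tC_t .$$

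Suppose that $a$ faces type $t$. Her opponent is equally likely to be any of the other individuals. Independently, her own type is $s$ with probability $(n_s-\mathbf 1_{s=t})/(n-1)$. She thus meets cooperation with probability
$$\pi=\frac{1}{(n-1)^2}\sum_{a'\ne a}(R_{a'}-\alpha^{a'}_t)=\frac{S-R_a-C_t+\alpha^a_t}{(n-1)^2}.$$
Her gain from cooperating rather than defecting is $(y+z)(\zeta-\pi)=(y+z)G_{at}/(n-1)^2$, where
$$G_{at}=R_a+C_t-\alpha^a_t-\theta,\qquad \theta=S-(n-1)^2\zeta. \tag{1}$$

Note that $G_{at}$ does not depend on her own strategy. For $y,z>0$, a profile is a Nash equilibrium if and only if, for all $a$ and $t$,
$$\alpha^a_t>0\ \Rightarrow\ G_{at}\ge0,\qquad \alpha^a_t<1\ \Rightarrow\ G_{at}\le0. \tag{2}$$
For $y,z<0$ the inequalities on $G_{at}$ are reversed. An equilibrium is strict if and only if no $G_{at}$ vanishes. The equilibria in which all $\alpha^a$ coincide are exactly those studied by Laruelle and Rocha.

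The *treatment* of type $t$ is $\tau_t=C_t/n$, the probability that a player of that type meets cooperation. A profile is *$l$-discriminating* if the treatments take exactly $l$ values, and *totally discriminating* if $l=m$. For symmetric profiles these are the definitions of Laruelle and Rocha.

A *growing family* is a sequence of populations with fixed $T$, $y$ and $z$, along which $n\to\infty$ and $x_t\to\xi_t>0$ for every $t$. We number its types so that $\xi_1\le\dots\le\xi_m$.

## 3. Asymmetric Nash equilibria with m types

We begin with what survives from the symmetric case. In anti-coordination games, individuals never disagree about the order of the types.

**Lemma 1.** *Let $y,z>0$. In any equilibrium, if $\alpha^a_s>\alpha^a_t$ for some individual $a$, then $\tau_s>\tau_t$.*

Hence two types have the same treatment only if every individual treats them alike.

**Theorem 1.** *Consider any equilibrium.*

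1. *If $y,z<0$, then $|\tau_s-\tau_t|\le1/n$ for all $s,t$. If the equilibrium is strict, all treatments are equal.*
2. *If $y,z>0$, all but at most $m-1$ individuals use at most three different probabilities of cooperation.*

Since $n>m-1$, part 2 contains the bound of three for symmetric equilibria. From now on $y,z>0$.

Given an ordered partition $(T_1,\dots,T_l)$ of $T$, let $w_j=\sum_{t\in T_j}n_t$ and $W_j=w_j+\dots+w_l$, with $W_{l+1}=0$. Take integers $0\le c_1<\dots<c_l\le n$, and put $c_0=0$ and $c_{l+1}=n$. The associated *nested profile* is the one in which individual $a\in\{1,\dots,n\}$ cooperates with the types in $T_j$ if $a\le c_j$ and defects otherwise. It is $l$-discriminating, with $S=\sum_jw_jc_j$.

**Lemma 2.** *Let $y,z>0$. Every pure equilibrium is nested, up to renumbering the individuals. A nested profile is an equilibrium if and only if*
$$W_j+c_{j-1}\le\theta\le W_j+c_j-1 \tag{3}$$
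*for every $j\in\{1,\dots,l+1\}$ with $c_{j-1}<c_j$, where the left inequality is omitted for $j=1$ and the right one for $j=l+1$. It is strict if and only if these inequalities are strict.*

This already gives complete hierarchies with any number of types.

**Theorem 2.** *Let $y=z>0$ and let every $n_t$ be even.*

1. *For any ordering of the types there is a totally discriminating strict equilibrium with $\tau_t=\sum_{s<t}x_s+x_t/2$.*
2. *If $m$ is fixed and the types have equal size, the proportion of pure equilibria that are not totally discriminating is at most $\left(\frac m{m+1}+o(1)\right)^n$.*

For example, take $y=z$ and four types with two members each. One individual always cooperates and one always defects. Two cooperate with types 2, 3 and 4 only, two with types 3 and 4 only, and two with type 4 only. This is a strict equilibrium with treatments $\frac18,\frac38,\frac58,\frac78$.

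For general payoffs there is a limit, which depends on the shares of the smallest types. Define
$$P(u_1,\dots,u_k)=\sum_{i<j}u_iu_j .$$

**Theorem 3.** *Let $y,z>0$ and $2\le l\le m$.*

1. *If a population with $x_1\le\dots\le x_m$ has an $l$-discriminating pure equilibrium, then*
$$P(x_1,\dots,x_{l-1})\le\left(1-\tfrac1n\right)^2\eta .$$
2. *Consider a growing family with $\xi_1$ irrational and $P(\xi_1,\dots,\xi_{l-1})<\eta$. For all large $n$ there are $l$-discriminating strict equilibria, whose treatments converge to $l$ distinct values.*

The irrationality assumption holds for almost all shares. An example after the proof shows that it cannot simply be dropped. Optimizing over the composition of the population gives the following bound.

**Theorem 4.** *Let $y,z>0$.*

1. *Every $l$-discriminating pure equilibrium satisfies $l\le n\sqrt{\eta/2}+2$.*
2. *If $n\sqrt{\eta/2}-3\sqrt n-8$ is positive, there is a population of size $n$ with at least this many types that has a totally discriminating pure equilibrium. This equilibrium is strict unless $(n-1)^2\zeta$ is an integer.*

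We now allow mixed strategies. If arbitrarily small differences are counted, no limit remains in large populations.

**Theorem 5.** *Let $y,z>0$. In every growing family, all sufficiently large populations have a totally discriminating equilibrium.*

In the equilibrium that we construct, $m-1$ of the treatments lie within $1/n$ of one another. The more meaningful question is how many treatments can stay apart. To answer it, define
$$Q(u_1,\dots,u_k)=P(u_1,\dots,u_k)-\max_{\mathcal M}\sum_{\{i,j\}\in\mathcal M}u_iu_j ,$$
where $\mathcal M$ ranges over collections of disjoint pairs from $\{1,\dots,k\}$. For $0\le u_1\le\dots\le u_k$ the maximum is $u_ku_{k-1}+u_{k-2}u_{k-3}+\cdots$. For $k\le2$ we have $Q=0$.

**Theorem 6.** *Let $y,z>0$ and $2\le l\le m$, and consider any growing family. There are equilibria, one for each sufficiently large population, whose treatment vectors converge to a vector with exactly $l$ distinct entries if and only if*
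$$Q(\xi_1,\dots,\xi_{l-2})<\eta .$$

Thus four separated levels are possible in every anti-coordination game with $m\ge4$. Five are possible exactly when $m\ge5$ and $\xi_1(\xi_2+\xi_3)<\eta$. With equal shares the condition reads
$$\left\lfloor (l-3)^2/2\right\rfloor<\eta m^2 .$$
For ten types of equal size and $\zeta=1/5$, symmetric equilibria have at most three levels and pure equilibria have at most seven. The maximum number of separated levels over all equilibria is nine.

## 4. Discussion

Laruelle and Rocha relate their bound to the small number of items that a person can hold in working memory. Theorem 1 is consistent with that reading, and in a pure equilibrium nobody uses more than two categories. However, coarse individual categories do not force a coarse social ranking. By Theorem 4, the number of ranks can be proportional to the size of the population.

One might expect a large population with different strategies to behave like one in which everybody plays the average strategy. Equation (1) shows why it need not. An individual never meets herself, so the more she cooperates, the less cooperative her pool of opponents is. This is the term $R_a$. It has the same order as the term $C_t$ that makes discrimination possible in the first place. The payoff differences that sustain our equilibria are $O(1/n)$, as are those that sustain symmetric discriminating equilibria.

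Our results concern the set of equilibria. Part 2 of Theorem 2 shows that complete hierarchies make up almost all pure equilibria in one natural case. Which equilibria a learning process selects is a separate question that we leave open.

## Appendix

Replacing every $\alpha^a_t$ by $1-\alpha^a_t$ and $\zeta$ by $1-\zeta$ changes the sign of every $G_{at}$. It therefore preserves equilibrium, strictness and the number of levels. So a necessary condition proved for $\zeta$ also holds for $1-\zeta$, and in constructions we may assume $\zeta=\eta\le1/2$. Both $P$ and $Q$ are symmetric and nondecreasing in nonnegative arguments. For $Q$ this holds because it is the minimum over $\mathcal M$ of $\sum_{\{i,j\}\notin\mathcal M}u_iu_j$.

For an ordered partition in a growing family, let $\omega_j=\lim w_j/n$ and $X_j=\lim W_j/n$. Given a number $\lambda$, put $b_j=\lambda-X_j$, so that $b_{j+1}=b_j+\omega_j$.

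We call $\rho=\lim(\theta-R_a)/n$, when it exists, the *threshold* of $a$. If $\tau_t\to v$, then $G_{at}/n\to v-\rho$. Hence, for large $n$, she strictly prefers to cooperate with $t$ if $v>\rho$, and to defect if $v<\rho$.

**Proof of Lemma 1.** By (1),
$$G_{as}-G_{at}=C_s-C_t-(\alpha^a_s-\alpha^a_t). \tag{4}$$
If $\alpha^a_s>\alpha^a_t$, then (2) gives $G_{as}\ge0\ge G_{at}$. So $C_s-C_t\ge\alpha^a_s-\alpha^a_t>0$. ∎

**Proof of Theorem 1.** (1) If $C_s>C_t$, some $a$ has $\alpha^a_s>\alpha^a_t$. In a coordination game this gives $G_{as}\le0\le G_{at}$, so $C_s-C_t\le1$ by (4). In a strict equilibrium we would get $0<C_s-C_t<1$, which is impossible because both numbers are integers.

(2) List the types in nondecreasing order of treatment. By Lemma 1, every strategy is nondecreasing along the list. If $a$ uses more than three probabilities, there are consecutive types $t,s$ with $0<\alpha^a_t<\alpha^a_s<1$. Then $G_{as}=G_{at}=0$, and (4) gives
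$$\sum_{a'\ne a}(\alpha^{a'}_s-\alpha^{a'}_t)=0.$$
All terms are nonnegative, so nobody else distinguishes $s$ from $t$. There are only $m-1$ consecutive pairs. ∎

**Proof of Lemma 2.** By Lemma 1, if $\tau_s\le\tau_t$, everyone who cooperates with $s$ also cooperates with $t$. So pure equilibria are nested.

In a nested profile, an individual with $c_{j-1}<a\le c_j$ has $R_a=W_j$. For $t\in T_i$, her $G_{at}$ equals $W_j+c_i-1-\theta$ if $i\ge j$, and $W_j+c_i-\theta$ if $i<j$. The binding cases of (2) are $i=j$ and $i=j-1$, which give (3). ∎

**Proof of Theorem 2.** (1) Take $T_j=\{j\}$ and $c_j=n-W_j+w_j/2$. Then $S=n^2/2$ and $\theta=n-\frac12$. We have
$$W_j+c_j-1=n-1+w_j/2\ge n,\qquad W_{j+1}+c_j=n-w_j/2\le n-1 .$$
So (3) holds strictly.

(2) Choose integers $c_j=jn/(m+1)+O(1)$ with $c_j+c_{m+1-j}=n$, which is possible because $n$ is even. Again $S=n^2/2$ and $\theta=n-\frac12$. Condition (3) becomes
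$$(j-1)n/m+\tfrac12\le c_j\le jn/m-\tfrac12\qquad(1\le j\le m).$$
It holds for large $n$, since $\frac{j-1}m<\frac j{m+1}<\frac jm$. The individuals fall into $m+1$ classes of size $n/(m+1)+O(1)$. Renumbering them gives $(m+1)^{n-o(n)}$ different equilibria.

A pure equilibrium with $l\le m-1$ uses at most $m$ of the $2^m$ pure strategies. There are at most $2^{m^2}m^n$ such profiles, and the bound follows. ∎

**Proof of Theorem 3.** (1) By (3), $\theta\ge W_2$, and $c_j\ge\theta+1-W_j$ for $j\ge2$. Since $W_2-W_j=w_2+\dots+w_{j-1}$, we obtain
$$S\ge W_2(\theta+1-W_2)+P(w_2,\dots,w_l).$$
Therefore
$$(n-1)^2\zeta=S-\theta\ge(W_2-1)(\theta-W_2)+P(w_2,\dots,w_l). \tag{5}$$
The first term on the right is nonnegative. The second is at least $P(n_1,\dots,n_{l-1})$, because the groups are nonempty and disjoint. The same bound holds with $1-\zeta$ in place of $\zeta$.

(2) Assume $\zeta=\eta$. Let $T_1=\{l,\dots,m\}$ and $T_j=\{j-1\}$ for $2\le j\le l$. For $p\in[0,1]$ define
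$$\lambda=X_2+p\omega_1,\qquad v_1=p^2\omega_1,\qquad v_j=b_j+p\omega_j\quad(j\ge2).$$
The sum $\sum_j\omega_jv_j$ equals $P(\xi_1,\dots,\xi_{l-1})<\zeta$ at $p=0$, and $\frac12(1+\sum_j\omega_j^2)>\zeta$ at $p=1$. Fix $p\in(0,1)$ at which it equals $\zeta$. Then
$$b_1<0<v_1<b_2<v_2<\dots<v_l<b_{l+1}<1 . \tag{6}$$
Let $\delta>0$ be less than half the smallest gap in (6).

Choose a real number $h$ with $\sum_jw_j(nv_j+h)=(n-1)^2\zeta+n\lambda$. Then $h=o(n)$. The integers $c_j=\lfloor nv_j+h\rfloor$ give $\lambda-1<\theta/n\le\lambda$.

Now add an integer $k$ to every $c_j$, and a further integer $k'$ to $c_2$. This changes $\theta/n$ by $k+k'w_2/n$. Since $\omega_2=\xi_1$ is irrational, finitely many of the numbers $k+k'\omega_2$ approximate every point of $[0,1]$ within $\delta$. Hence, for all large $n$, a bounded choice of $k,k'$ gives $|\theta/n-\lambda|<2\delta$, while still $c_j/n\to v_j$. By (6), all the inequalities (3) then hold strictly for large $n$. ∎

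*The role of irrationality.* Take three types of the same even size $q$ and $\zeta=1/6$, so that $P(\frac13,\frac13)<\eta$. In a 3-discriminating pure equilibrium, $\theta\ge2q$. Also, $\theta+\frac16$ is a multiple of $q$, because $(3q-1)^2/6=q(3q/2-1)+\frac16$. Thus $\theta\ge3q-\frac16$, and (5) gives
$$(3q-1)^2/6\ge(2q-1)(q-\tfrac16)+q^2 .$$
This is false for every $q\ge2$, so no such equilibrium exists.

**Proof of Theorem 4.** (1) We may assume $l\ge2$. Since every $n_t\ge2$, Theorem 3 gives $2(l-1)(l-2)\le(n-1)^2\eta$, and the bound follows.

(2) Assume $\zeta=\eta$ and let $M=\lfloor(n-1)^2\zeta\rfloor$. The hypothesis implies $M\ge2$. Let $h$ be the largest integer with $2h^2\le M-2$. Then $4h^2<(n-1)^2$ and $(h+1)^2+1>(n-1)^2\eta/2$, so
$$2h\le n-2,\qquad h>n\sqrt{\eta/2}-\tfrac52 .$$

Put $u=\lceil\sqrt{2h+1}\,\rceil<\sqrt n+1$. Since $0\le M-2-2h^2<4h+2\le2u^2$, division with remainder gives integers $d,e$ with
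$$M+1-2h^2=2ud+e,\qquad 0\le d\le u-1,\qquad 3\le e\le2u+2 .$$
In particular, $h-u-e>n\sqrt{\eta/2}-3\sqrt n-8>0$.

Each group $T_j$ will be a single type. The first has size $n-2h$ and $c_1=0$. The others have sizes $w_j$ and auxiliary integers $p_j$, where the pairs $(w_j,p_j)$ are
$$(2u,\,u+d),\qquad(e,\,2),\qquad(e,\,e-1),\qquad\text{and } h-u-e\text{ copies of }(2,1).$$
Thus $W_2=2h$ and $1\le p_j\le w_j-1$. For $j\ge2$ put $c_j=2h+1-W_j+p_j$. Then
$$W_j+c_{j-1}\le2h\quad(2\le j\le l+1),\qquad W_j+c_j-1\ge2h+1\quad(2\le j\le l).$$
These inequalities also show that the $c_j$ increase and that $c_l<n$. Finally,
$$S=W_2+\frac{W_2^2}2+\sum_{j\ge2}w_j\left(p_j-\frac{w_j}2\right)=2h+2h^2+2ud+e=2h+M+1 .$$
So $2h<\theta\le2h+1$, with equality only if $(n-1)^2\zeta$ is an integer. Lemma 2 applies, and there are $h-u-e+4$ types. ∎

**Proof of Theorem 5.** Write $\omega=\xi_m$. Choose $0<\varepsilon<\min\{\eta,1-\omega\}$ and $p\in(\frac{\omega}{\omega+\varepsilon},1)$. Put $\mu=\zeta-\varepsilon p\omega$, $u=\lfloor\mu n\rfloor$ and $r=\lfloor\varepsilon n\rfloor$. Since $0<\mu<\mu+\varepsilon<1$, for large $n$ we can form four classes:

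- $u$ individuals always cooperate;
- one individual cooperates with type $m$, and cooperates with each $t<m$ with probability $\gamma_t$;
- $r$ individuals cooperate with type $m$ with probability $q$, and defect against the other types;
- the rest always defect.

Set
$$q=\frac{(n-1)^2\zeta-u(n-1)}{rn_m},\qquad g=1-n_m+(n_m+r-1)q .$$
Then $q\to p$ and $g/n\to(\omega+\varepsilon)p-\omega\in(0,1-\omega)$. So we can choose distinct $\gamma_t\in(0,1)$ with $\sum_{t<m}n_t\gamma_t=g$.

Now $S=un+n_m+g+rn_mq$, which gives
$$\theta=n_m+g+u=u+1+(n_m+r-1)q .$$
These two equalities say that the second and third classes are indifferent wherever they mix.

The treatments tend to $\mu$ for $t<m$ and to $\mu+\varepsilon p$ for type $m$. The thresholds of the four classes are, respectively, less than $\mu$, equal to $\mu$, equal to $\mu+\varepsilon p$, and greater than $\mu+\varepsilon p$. Hence all pure choices are optimal for large $n$. The treatments $(u+\gamma_t)/n$ are distinct and smaller than $\tau_m$. ∎

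**Proof of Theorem 6.**

*Necessity.* Let the limiting treatments be $v_1<\dots<v_l$, taken on the groups $T_1,\dots,T_l$. Some probability of cooperation is positive and some is less than one, so (2) gives $0\le\theta\le2n$. Pass to a subsequence along which $\theta/n\to\lambda$. Dividing the definition of $\theta$ by $n^2$ gives $\sum_j\omega_jv_j=\zeta$.

Fix $j\ge2$, a type $s\in T_j$ and a type $t\in T_{j-1}$. For large $n$ some individual $a$ has $\alpha^a_s>\alpha^a_t$. Along a further subsequence she has a threshold $\rho$, and (2) gives $v_{j-1}\le\rho\le v_j$. Also $R_a/n\to\lambda-\rho$.

If $\rho>v_{j-1}$, she defects against all groups before $T_j$. So $\lambda-\rho\le X_j$, and hence $b_j\le v_j$. If $\rho=v_{j-1}$, she defects against all groups before $T_{j-1}$, and likewise $b_{j-1}\le v_{j-1}$. Thus
$$v_j\ge b_j\quad\text{or}\quad v_{j-1}\ge b_{j-1}\qquad(2\le j\le l). \tag{7}$$

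Consider the individual chosen for $j=2$. If $\rho<v_2$, she cooperates with $T_2,\dots,T_l$, so $b_3>b_2\ge\rho\ge0$. If $\rho=v_2$, she cooperates with $T_3,\dots,T_l$, so $b_3\ge v_2>0$. In both cases $b_3>0$, and therefore
$$b_j>\omega_3+\dots+\omega_{j-1}\qquad(j\ge3).$$

Let $J$ be the set of $j\in\{4,\dots,l\}$ with $v_j<b_j$. By (7), the pairs $\{j-1,j\}$ with $j\in J$ are disjoint. Moreover, for $j\in J$,
$$v_j>v_{j-1}\ge b_{j-1}>\omega_3+\dots+\omega_{j-2}.$$
Since $\omega_2v_2>0$, we conclude that
$$\zeta>P(\omega_3,\dots,\omega_l)-\sum_{j\in J}\omega_{j-1}\omega_j\ge Q(\omega_3,\dots,\omega_l)\ge Q(\xi_1,\dots,\xi_{l-2}).$$
The same holds for $1-\zeta$.

*Sufficiency.* Assume $\zeta=\eta$. Let $T_1=\{l,\dots,m\}$ and $T_2=\{l-1\}$. Let $T_3,\dots,T_l$ be the single types $1,\dots,l-2$. Arrange them so that the two members of each pair in a maximizing $\mathcal M$ are adjacent, with the larger share first.

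Divide $\{1,\dots,l\}$ into consecutive blocks $B_1,\dots,B_K$. The first is $B_1=\{1,2\}$, and each later block is a pair of $\mathcal M$ or an unpaired index. The *pivot* $j(k)$ of $B_k$ is $2$ if $k=1$, and the first index of $B_k$ otherwise. With $\Omega_k=\sum_{j\in B_k}\omega_j$, we have
$$P(\Omega_2,\dots,\Omega_K)=Q(\xi_1,\dots,\xi_{l-2})<\zeta .$$

*Step 1: one level for each block.* Let $\mathcal D$ be the open convex set of vectors $(\lambda,\sigma_1,\dots,\sigma_K)$ such that
$$\sigma_k\in(0,1)\cap(b_{j(k)},b_{j(k)+1})\quad\text{for all }k .$$
These intersections are all nonempty when $X_3<\lambda<1+X_{j(K)}$. Put $f=\sum_k\Omega_k\sigma_k$.

Let $\lambda$ decrease to $X_3$, with each $\sigma_k$ approaching its lower bound. Then $\sigma_1\to0$, and $\sigma_k\to\Omega_2+\dots+\Omega_{k-1}$ for $k\ge2$. So $f\to P(\Omega_2,\dots,\Omega_K)<\zeta$.

Next let $\lambda$ increase to $1+X_{j(K)}$, with each $\sigma_k$ approaching its upper bound. Then $\sigma_K\to1$, and for $k<K$,
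$$1-\sigma_k\to X_{j(k)+1}-X_{j(K)}\le\tfrac12\Omega_k+\Omega_{k+1}+\dots+\Omega_{K-1}.$$
The inequality holds because at most half the mass of a block follows its pivot. So the limit of $1-f$ is at most $\frac12(1-\Omega_K)^2<\frac12$, and the limit of $f$ exceeds $\zeta$.

Hence $\mathcal D$ contains a compact segment $I$ with $f<\zeta$ at one end and $f>\zeta$ at the other.

*Step 2: splitting the levels.* On $I$ define
$$p_k=\frac{b_{j(k)+1}-\sigma_k}{\omega_{j(k)}}\in(0,1),\qquad \mu_k=\sigma_k-\varepsilon p_k .$$
For $j\in B_k$, let $v_j$ be $\mu_k$, $\sigma_k$ or $\mu_k+\varepsilon$ according as $j$ precedes, equals or follows the pivot. By compactness we can fix $\varepsilon>0$ so small that
$$[\mu_k,\mu_k+\varepsilon]\subset(0,1)\cap(b_{j(k)},b_{j(k)+1}) \tag{8}$$
throughout $I$, and that $\sum_j\omega_jv_j-\zeta$ has opposite signs at the two ends of $I$. Fix a point of $I$ where $\sum_j\omega_jv_j=\zeta$. By (8), $v_1<\dots<v_l$.

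*Step 3: the finite population.* Let $r=\lfloor\varepsilon n\rfloor$ and $u_k=\lfloor\mu_kn\rfloor$. By (8), for large $n$,
$$0<u_1<u_1+r<u_2<\dots<u_K+r<n .$$
Call $a$ a *$k$-mixer* if $u_k<a\le u_k+r$. She defects against the groups before $T_{j(k)}$, cooperates with those after it, and cooperates with $T_{j(k)}$ with probability $q_k$. Every other individual $a$ cooperates with the groups of block $B_k$ if $a\le u_k$, and defects against them otherwise.

For a type in block $B_k$, the sum $C_t$ is then $u_k$, $u_k+rq_k$ or $u_k+r$, according as its group precedes, equals or follows the pivot. The $k$-mixers are indifferent against $T_{j(k)}$ exactly when
$$q_k=\frac{\theta-W_{j(k)+1}-u_k}{w_{j(k)}+r-1}. \tag{9}$$

Treat $\lambda'=\theta/n$ as an unknown. Substitute (9) into $S-\theta=(n-1)^2\zeta$ and divide by $n^2$. The result is an affine equation in $\lambda'$, whose coefficients converge to those of
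$$\sum_j\omega_jv_j+\varepsilon\,(\lambda'-\lambda)\sum_k\frac{\omega_{j(k)}}{\omega_{j(k)}+\varepsilon}=\zeta .$$
This limiting equation has nonzero slope and root $\lambda$. So for large $n$ the finite equation has a solution, and that solution tends to $\lambda$. By (9), $q_k\to p_k\in(0,1)$. The profile is therefore well defined, and the treatment of $T_j$ tends to $v_j$.

It remains to check the pure choices. A $k$-mixer has threshold $v_{j(k)}$, so her choices against the other groups are strictly optimal for large $n$. Any other individual cooperates exactly with the groups $T_j$ with $j\ge i$, where $i$ is the first index of a block or $i=l+1$. Her threshold is $b_i$. By (8), $v_j>b_i$ for $j\ge i$ and $v_j<b_i$ for $j<i$, so her choices are also strictly optimal for large $n$. Only finitely many different strategies are involved, so the profile is an equilibrium for all large $n$. ∎
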